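# How Far from Optimal Is the Rademacher Distribution for Real Random Kernel Feature Maps?

Claude

*Autonomous unpublished manuscript*

## Abstract

The random kernel feature map of Atarashi, Maji, and Oyama approximates an itemset kernel by evaluating it at random vectors. Among distributions with i.i.d. coordinates of mean 0 and variance 1, the Rademacher distribution has minimax variance. We ask how many features another real distribution can save, at constant normalized error in the worst case over inputs in $\mathbb R^d$.

For mean squared error, the saving is at most a cube root. If any joint distribution of real vectors and weights succeeds with $D$ features, then $O(D^3)$ Rademacher features suffice, and the exponent 3 is optimal.

For mean absolute error, the saving can be much larger. If a distribution with independent coordinates of mean 0 and variance 1 succeeds with $D\ge2$ features, then $d^{O(\log D)}$ Rademacher features reach twice its error. We match a sharper form of this bound, up to the constant in the exponent, using i.i.d. coordinates. With dependent coordinates, we construct a kernel for which $O(d^{1/4})$ unbiased features suffice, while the Rademacher map needs $2^{\Omega(\sqrt d)}$.

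## 1 Introduction

Random feature maps replace a kernel machine by a linear model whose size is the number of features (Rahimi and Recht 2008). A kernel usually has many unbiased feature maps, and the choice among them determines how large that model must be.

Atarashi, Maji, and Oyama (2019) studied this choice for the itemset kernel, which includes the ANOVA and all-subsets kernels. Their *random kernel (RK) feature map* evaluates the kernel between the input and $D$ random vectors. A linear model on these features has the form of a factorization machine (Rendle 2010; Blondel et al. 2016) with fixed real factors. Their Lemma 4 shows that Rademacher coordinates minimize the worst-case variance among i.i.d. coordinates of mean 0 and variance 1. They recommend that distribution for every family of itemsets.

Their lemma leaves two ways to do better. The coordinates could be dependent and adapted to the family. Also, variance can be dominated by rare events, so it need not determine the mean absolute error, which is what their experiments measure.

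**Our contributions.** We bound what can be gained in each way and in both together (Table 1). The upper bounds hold for every family of itemsets. They are therefore also lower bounds on every competing map of the stated kind, family by family. The examples are built from linear codes. They show that randomizing the *magnitudes* of the coordinates can reduce the number of features superpolynomially. We also show that, for the all-subsets kernel and mean absolute error, the uniform distribution needs exponentially fewer features than the Rademacher distribution.

| Error | Competitor has independent coordinates | Competitor has any real distribution |
|---|---|---|
| Root mean squared | $D$ (Atarashi et al.) | $\Theta(D^3)$ (Theorem 1, Proposition 1) |
| Mean absolute | $(d/\log D)^{\Theta(\log D)}$ (Theorems 2, 3) | $2^{\Omega(\sqrt d)}$ for $D=O(d^{1/4})$ (Theorem 4) |

Table 1: Worst-case number of Rademacher features needed when a competitor reaches a fixed normalized error $\varepsilon\le1/4$ with $D$ features. The upper right entry is a worst case over $d$ as well. The lower left entry allows the Rademacher map error $2\varepsilon$ and holds for $D$ between a large constant and $2^{cd}$, for a constant $c>0$.

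All proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Itemset Kernels and RK Feature Maps

Write $x^V=\prod_{j\in V}x_j$, and write $\circ$ for the element-wise product. The itemset kernel of a nonempty family $\mathcal S\subseteq2^{[d]}$ is
$$K(x,y)=\sum_{V\in\mathcal S}x^Vy^V.$$
A *generalized RK map* with $D$ features is
$$Z(x)=\big(\lambda_1K(x,\omega_1),\dots,\lambda_DK(x,\omega_D)\big).$$
The weights $\lambda_s\in\mathbb R$ and vectors $\omega_s\in\mathbb R^d$ may have any joint distribution. It may depend on $\mathcal S$ but not on the input, and the map may be biased.

A distribution $p$ on $\mathbb R^d$ is *valid* if $\mathbb E[\omega^V\omega^W]=\mathbf 1[V=W]$ for all $V,W\in\mathcal S$. Independent draws from $p$, with $\lambda_s=D^{-1/2}$, then give an unbiased map $Z_{p,D}$. By a *product distribution* we mean one whose coordinates are independent with mean 0 and variance 1. Product distributions are valid for every $\mathcal S$. We write $p^*$ for the Rademacher distribution and $\sigma$ for a Rademacher vector.

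### 2.2 Error Measures

For $q\in\{1,2\}$, define
$$\mathcal E_q(Z)=\sup_{x,y}\frac{\big(\mathbb E|\langle Z(x),Z(y)\rangle-K(x,y)|^q\big)^{1/q}}{\sqrt{K(x,x)K(y,y)}}.$$
Here and below, inputs range over vectors in $\mathbb R^d$ with $K(x,x)>0$. Let $D_q(p,\varepsilon)$ be the least $D$ with $\mathcal E_q(Z_{p,D})\le\varepsilon$.

Define the normalized feature and its worst fourth moment by
$$F_x(\omega)=\frac{K(x,\omega)}{\sqrt{K(x,x)}},\qquad \kappa(p)=\sup_x\mathbb E_{\omega\sim p}F_x(\omega)^4.$$
For valid $p$, the choice $x=y$ and the Cauchy–Schwarz inequality give
$$\frac{\kappa(p)-1}{D}\le\mathcal E_2(Z_{p,D})^2\le\frac{\kappa(p)}D.\tag{1}$$

### 2.3 Choice of Distribution in Earlier Work

Rademacher coordinates minimize variance among i.i.d. coordinates in trace estimation (Hutchinson 1989) and in real polynomial sketches (Wacker, Kanagawa, and Filippone 2024). Atarashi et al. prove their minimax version on an $L^\infty$ ball. It also holds for $\mathcal E_2$ (Appendix A.1). Ahle et al. (2020) prove lower bounds for tensor products of Rademacher sketches. Reid et al. (2025) reduce the variance of other random features by coupling them.

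The closest work concerns Kronecker-structured sketches. With $d$ factors of dimension two, vectors with entries $\pm1$ need $\Omega(2^d)$ samples even to detect a nonzero input (Meyer, Swartworth, and Woodruff 2025). Uniform unit vectors estimate the norm with $O(1.5^d)$ samples (Meyer and Avron 2023). In our terms, this is a weighted map for the all-subsets kernel with a gap of $D$ versus about $D^{1.71}$. We know of no larger gap among real RK maps, and of no earlier limit on the gap that holds for every family.

Chatterjee and Diaconis (2018) showed that variance can greatly overstate the sample size needed for importance sampling. Our Lemma 2 and Proposition 2 use their truncation idea. We also use small-bias codes (Naor and Naor 1993), the decomposition of Efron and Stein (1981), and standard operators on the Boolean cube (O'Donnell 2014).

## 3 Mean Squared Error under Arbitrary Distributions

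We first bound the combined benefit of dependent coordinates, coupled features, weights, and bias.

**Theorem 1.** *Let $\mathcal S$ be any family.*

*(a) Every valid distribution $p$ satisfies $\kappa(p)\ge\kappa(p^*)^{1/3}$.*

*(b) If a generalized RK map with $D$ features has $\mathcal E_2\le\varepsilon\le1/2$, then $\kappa(p^*)\le36D^3$. Hence $D_2(p^*,\varepsilon)\le\lceil36D^3/\varepsilon^2\rceil$.*

One Rademacher moment thus gives a lower bound for all generalized RK maps. For example, take the ANOVA kernel of order $m\le d/2$ and let $x$ be the indicator of $2m$ coordinates. The event that their signs all agree gives $\kappa(p^*)\ge2\cdot4^{-m}\binom{2m}{m}^2\ge4^m/(2m)$. Every generalized RK map with $\mathcal E_2\le1/2$ therefore needs at least $(4^m/(72m))^{1/3}$ features.

We next introduce the families used in our examples. Let $C\subseteq\mathbb F_2^m$ be a linear code, and index $2m$ of the coordinates by pairs $(j,b)\in[m]\times\{0,1\}$. Define
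$$\mathcal S_C=\{V_c:c\in C\},\qquad V_c=\{(j,c_j):j\in[m]\}.$$
Each itemset is the one-hot encoding of a codeword. Any further coordinates are unused. The next lemma extends the zero-testing argument of Meyer, Swartworth, and Woodruff to these families.

**Lemma 1.** *For $\mathcal S_C$ we have $\kappa(p^*)=|C|$. Every generalized RK map with vectors in $\{\pm1\}^d$ has an input $x$ with $\Pr[Z(x)=0]\ge1-D/|C|$. In particular, $D_1(p^*,1/2)\ge|C|/2$.*

**Proposition 1.** *Let $C$ be the Hadamard code of length $N=2^n$, and let $d=2N$. For $\mathcal S_C$ we have $\kappa(p^*)=N$, and some valid distribution $p$ has $\kappa(p)\le160N^{1/3}$.*

By (1), the exponent 3 is optimal in both parts of Theorem 1.

## 4 Mean Absolute Error under Product Distributions

The mean absolute error depends on how much of the second moment lies in the tail. Write $z_+=\max(z,0)$ and let
$$\tau_p(M)=\sup_x\mathbb E_{\omega\sim p}\big(F_x(\omega)^2-M\big)_+.$$

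**Lemma 2.** *For every valid $p$, every $D$, and every $M>0$,*
$$2\tau_p(D)\le\mathcal E_1(Z_{p,D})\le2\tau_p(M)+\sqrt{M/D}.$$

Under this criterion, the Rademacher distribution loses to another distribution that Atarashi et al. tested.

**Proposition 2.** *Let $\mathcal S=2^{[d]}$, and let $p$ have i.i.d. coordinates uniform on $[-\sqrt3,\sqrt3]$. For each fixed $\varepsilon\in(0,1/2]$, we have $D_1(p,\varepsilon)=O(1.9^d)$ and $D_1(p^*,\varepsilon)\ge2^{d-1}$.*

The next theorem limits such losses for all families. Write $\binom d{\le L}=\sum_{\ell\le L}\binom d\ell$.

**Theorem 2.** *Let $\mathcal S$ be any family, $p$ any product distribution, and $0<\varepsilon\le1$. Put $D=D_1(p,\varepsilon)$ and $L=\lceil\log_2(32D/\varepsilon)\rceil$. Then*
$$D_1(p^*,2\varepsilon)\le\left\lceil\frac{64D}{\varepsilon^2}\binom d{\le L}^2\right\rceil.$$

For fixed $\varepsilon$ and $L\le d/2$, the bound is $(d/L)^{O(L)}$. The proof recovers the Rademacher feature from the feature under $p$ by a linear operator. This operator is a contraction in $L^2$ and has norm at most $\binom d{\le L}$ in $L^\infty$. The dependence on the dimension cannot be removed.

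**Theorem 3.** *For all integers $L\ge1$ and $d\ge2^{13}L$, there is a family $\mathcal S\subseteq2^{[d]}$ with*
$$D_1(p^*,1/2)\ge\tfrac14(d/L)^{L/2}$$
*such that, for every $\varepsilon\in(0,1]$, some product distribution $p$ with i.i.d. coordinates satisfies*
$$D_1(p,\varepsilon)\le(2^{L+3}/\varepsilon)^{19}.$$

Each coordinate under $p$ is a random sign times a log-normal variable. So $p$ lies in the class over which the Rademacher distribution has minimax variance. For fixed $L$, its number of features is nevertheless independent of $d$, while the Rademacher map needs $\Omega(d^{L/2})$. Letting $L$ grow shows that Theorem 2 is tight up to the constant in the exponent.

## 5 Mean Absolute Error under Arbitrary Distributions

For $\mathcal S_C$ and $x=\mathbf 1$, a Rademacher feature is a character sum, which almost always vanishes. Random magnitudes break this cancellation by giving each codeword its own weight.

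In Theorem 3, the weight is the exponential of a Gaussian variable. Moving most of its Hermite mass above degree $L$ costs $2^{O(L)}$ features. With dependent coordinates, the weight can instead be a narrow Gaussian bump, which reaches high frequencies at polynomial cost.

Call a linear code of length $m$ *$\beta$-biased* if $|\frac1m\sum_j(-1)^{c_j}|\le\beta$ for every nonzero codeword $c$. Let $C_0$ be a $\frac16$-biased code of dimension $n$ and length $m_0=144n$ (Appendix A.5). Define the code of pairwise sums
$$C=\big\{(c_j+c_k)_{j,k\in[m_0]}:c\in C_0\big\},$$
which has length $m=m_0^2$. Algorithm 1 samples a vector for $\mathcal S_C$.

> **Algorithm 1** Sampling a vector with dependent magnitudes
>
> **Input:** $m_0$ and a scale $t\ge1$
>
> 1. Draw independent $\xi_1,\dots,\xi_{m_0}\sim\mathcal N(0,1)$ and a Rademacher vector $\sigma$.
> 2. Set $\gamma=(1+2t^2)^{1/4}$.
>
> **Output:** $\omega_{(j,k),b}=\sigma_{(j,k),b}\,\gamma^{1/m}\exp\!\big(-\frac{t^2}{2m_0}(-1)^b\xi_j\xi_k\big)$

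**Theorem 4.** *Let $d$ be sufficiently large and $n=\lfloor\sqrt{d/2}/144\rfloor$. The family $\mathcal S_C\subseteq2^{[d]}$ has the following properties.*

*(a) For $0<\varepsilon\le1$, Algorithm 1 with $t=16\sqrt n/\varepsilon$ defines a valid distribution $p$ with $D_1(p,\varepsilon)=O(d^{1/4}/\varepsilon^4)$.*

*(b) $D_1(p^*,1/2)\ge2^{n-1}=2^{\Omega(\sqrt d)}$.*

*(c) Every product distribution $p'$ has $D_1(p',1/4)\ge2^{\Omega(\sqrt d/\log d)}$.*

Part (c) covers every distribution allowed by Proposition 2 of Atarashi et al. On the same family, Theorem 1 shows that every generalized RK map needs $2^{\Omega(\sqrt d)}$ features to reach $\mathcal E_2\le1/2$. An analysis of mean squared error therefore cannot reveal the gain in (a).

The separations from $p^*$ in Theorems 3 and 4 also hold for failure probability. By Markov's inequality, $\mathcal E_1\le\varepsilon\delta$ gives normalized error at most $\varepsilon$ with probability at least $1-\delta$. Lemma 1 is already a bound on failure probability.

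## 6 Conclusion

Among real RK maps, the Rademacher distribution is optimal up to a cube for mean squared error. For mean absolute error, it is optimal among product distributions up to a quasi-polynomial. Both bounds are tight in the senses stated above. With dependent coordinates and mean absolute error, even the quasi-polynomial bound fails. In that last case we have not determined the largest gap: when a competitor uses polynomially many features, the worst Rademacher count lies between $2^{\Omega(\sqrt d)}$ and $O(2^d)$.

Our results count features and do not address the cost of evaluating $K$, which can be large for code families. They make no comparison with complex vectors. Theorem 1 needs this restriction, since for the all-subsets kernel the coordinates $\pm\mathrm i$ give $|F_x|=1$ for every real $x$.

## Appendix: Proofs

### A.1 Preliminaries

Let $\phi(x)\in\mathbb R^{\mathcal S}$ be the unit vector with entries $x^V/\sqrt{K(x,x)}$. For $z\in\mathbb R^{\mathcal S}$, put $P_z(\omega)=\sum_Vz_V\omega^V$, so that $F_x=P_{\phi(x)}$. Define a norm by $\|z\|_*=(\mathbb EP_z(\sigma)^4)^{1/4}$. Then
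$$\|z\|_*^4=\sum_{V_1\triangle V_2\triangle V_3\triangle V_4=\emptyset}z_{V_1}z_{V_2}z_{V_3}z_{V_4}\le|\mathcal S|\,\|z\|_2^4.\tag{2}$$
The inequality follows from $P_z(\sigma)^2\le|\mathcal S|\|z\|_2^2$ and $\mathbb EP_z(\sigma)^2=\|z\|_2^2$. The identity shows that $\|z\|_*\le\|z'\|_*$ whenever $|z|\le z'$ entrywise. In particular, $\kappa(p^*)=\sup_{x\ge0}\|\phi(x)\|_*^4$.

We can isolate any itemset $V\in\mathcal S$. Let $x^{(k)}$ equal $k$ on $V$ and $1/k$ elsewhere. Then $(x^{(k)})^W/(x^{(k)})^V=k^{-|W\triangle V|}$, so for every $\omega$,
$$F_{x^{(k)}}(\omega)\to\omega^V\quad\text{as }k\to\infty.\tag{3}$$

For completeness, we verify the upper left entry of Table 1. The Rademacher variance of $F_xF_y$ is
$$\sum_{U\ne\emptyset}\Big(\sum_{V\triangle W=U}\phi_V(x)\phi_W(y)\Big)^2,$$
so its supremum may be taken over $x,y\ge0$. For such inputs and a product distribution, average the second moment over the pairs $(\sigma\circ x,\sigma\circ y)$, all of which have the same kernel value. This gives the Rademacher second moment with the term of each quadruple multiplied by $\prod_{j\in V_1\cap\dots\cap V_4}\mathbb E\omega_j^4\ge1$. Hence $p^*$ minimizes $\mathcal E_2$ among product distributions.

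### A.2 Mean Squared Error

**Proof of Theorem 1.** For a generalized RK map, put
$$g_s(V)=|\lambda_s\omega_s^V|,\qquad h(V)=\mathbb E\sum_sg_s(V).$$
Fix $x\ge0$, write $\phi=\phi(x)$, and draw $\sigma$ independently of the map. Conditionally on the map, $|\lambda_sF_{\sigma\circ x}(\omega_s)|$ has the distribution of $|P_{g_s\circ\phi}(\sigma)|$, because $\sigma$ absorbs the signs of $\omega_s$. Therefore
$$\begin{aligned}
\frac{\mathbb E\|Z(\sigma\circ x)\|_2^4}{K(x,x)^2}
&\ge\mathbb E\sum_s\|g_s\circ\phi\|_*^4
\ge D^{-3}\,\mathbb E\Big\|\sum_sg_s\circ\phi\Big\|_*^4\\
&\ge D^{-3}\|h\circ\phi\|_*^4
\ge D^{-3}\min_Vh(V)^4\,\|\phi\|_*^4.
\end{aligned}\tag{4}$$
The first step drops nonnegative cross terms. The next two use convexity of $\|\cdot\|_*^4$, and the last uses monotonicity. The moment bounds below show that $h$ is finite.

(a) Take $D=1$, $\lambda_1=1$, and assume $\kappa(p)<\infty$. For $g=g_1(V)$, validity gives $\mathbb Eg^2=1$. By (3) and Fatou's lemma, $\mathbb Eg^4\le\kappa(p)$. Hölder's inequality $\mathbb Eg^2\le(\mathbb Eg)^{2/3}(\mathbb Eg^4)^{1/3}$ gives $h(V)\ge\kappa(p)^{-1/2}$. Now (4) yields $\kappa(p)\ge\kappa(p)^{-2}\kappa(p^*)$.

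(b) Let $Y=\sum_sg_s(V)^2$. By (3) and Fatou's lemma, $\mathbb E(Y-1)^2\le1/4$. Hence
$$h(V)\ge\mathbb E\sqrt Y\ge1-\mathbb E|Y-1|\ge1/2.$$
The left side of (4) is at most $(1+\varepsilon)^2\le9/4$. Thus $\kappa(p^*)\le36D^3$, and (1) gives the last claim. ∎

**Proof of Lemma 1.** We have
$$K(\mathbf 1,\sigma)=\prod_j\sigma_{j,0}\cdot\sum_{c\in C}\prod_j(\sigma_{j,0}\sigma_{j,1})^{c_j}.$$
The summand is a uniformly random character of $C$. So $K(\mathbf 1,\sigma)$ equals $\pm|C|$ with probability $1/|C|$ and is zero otherwise. This gives $\kappa(p^*)\ge|C|$, and (2) gives equality.

Now draw $x$ uniformly from $\{\pm1\}^d$. For any sign vector $\omega_s$, the value $K(x,\omega_s)=K(\mathbf 1,x\circ\omega_s)$ is nonzero with probability $1/|C|$. A union bound and averaging over $x$ give the required input. When $Z(x)=0$, the normalized error at $(x,x)$ is 1, so $\mathcal E_1\ge1-D/|C|$. ∎

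**Proof of Proposition 1.** Lemma 1 gives $\kappa(p^*)=N$. Let $\nu=N^{-1/3}$. Independently for each $c\in C$, set
$$g(c)=\begin{cases}\sqrt\nu&\text{with probability }1-\nu,\\ \sqrt{(1-\nu+\nu^2)/\nu}&\text{with probability }\nu.\end{cases}$$
Then $\mathbb Eg(c)^2=1$, $0<g(c)\le\nu^{-1/2}$, and $\mu:=\mathbb Eg(c)\le2\sqrt\nu$.

The matrix $((-1)^{c_j})_{c,j}$ is a Hadamard matrix. We can therefore solve $\sum_j(-1)^{c_j}\theta_j=\ln g(c)$ simultaneously for all $c$. Put $\omega_{j,b}=\sigma_{j,b}\exp((-1)^b\theta_j)$. Then $\omega^{V_c}=g(c)\sigma^{V_c}$, so the distribution is valid.

For $\phi=\phi(x)$, we have
$$F_x(\omega)=\mu P_\phi(\sigma)+P_{(g-\mu)\circ\phi}(\sigma).$$
By (2), the first term has fourth moment at most $16\nu^2N=16N^{1/3}$. Given $\sigma$, the second term is a sum of independent centered variables. Its fourth moment is at most $3+\mathbb E(g(c)-\mu)^4\le3+1/\nu\le4N^{1/3}$. The inequality $(u+v)^4\le8(u^4+v^4)$ completes the proof. ∎

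### A.3 Tails and the All-Subsets Kernel

**Proof of Lemma 2.** Let $Y=D^{-1}\sum_sF_x(\omega_s)^2$, so $\mathbb EY=1$. The function $(z-1)_+$ is superadditive on $z\ge0$. Hence
$$\mathbb E|Y-1|=2\mathbb E(Y-1)_+\ge2\mathbb E(F_x^2-D)_+.$$

For the upper bound, let $X=F_xF_y$, and let $X'$ be $X$ clipped to $[-M,M]$. Since $|X|\le(F_x^2+F_y^2)/2$, convexity gives $\mathbb E|X-X'|\le\tau_p(M)$. Also $\mathbb EX'^2\le M\,\mathbb E|X|\le M$. The centered sample mean of $X'$ thus has $L^1$ norm at most $\sqrt{M/D}$. That of $X-X'$ has $L^1$ norm at most $2\tau_p(M)$. ∎

**Proof of Proposition 2.** The value $K(\mathbf 1,\sigma)=\prod_j(1+\sigma_j)$ is nonzero with probability $2^{-d}$. The Rademacher bound follows as in Lemma 1.

Under $p$, we have $F_x^2=\prod_ju_j$, where the variables $u_j=(1+x_j\omega_j)^2/(1+x_j^2)$ are independent, have mean 1, and are at most 4. We claim that $\mathbb E[u_j\ln u_j]\le0.6412$.

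This is clear if $x_j=0$. Otherwise $u_j=w^2/\mathbb Ew^2$, with $w$ uniform on $[-t,1]$ for some $t\in(-1,1)$. Integration gives
$$\mathbb E[u_j\ln u_j]=\ln3-\tfrac23+A(t)+B(t),\qquad A(t)=\frac{t^3\ln t^2}{1+t^3},\quad B(t)=-\ln(1-t+t^2).$$
Put $y=|t|^3$. For $t<0$, the inequality $\ln(1/y)\le(1-y)/\sqrt y$ gives $A\le\frac23|t|$. Since $B\le-|t|\ln2$, we get $A+B\le0$.

For $t\ge0$, the function $-A=\frac23\,y\ln(1/y)/(1+y)$ is nonnegative and quasi-concave. So the maximum of $A$ on an interval is at an endpoint. This gives
$$A+B\le\begin{cases}\ln\frac{16}{13}&t\in[0,\frac14]\cup[\frac34,1),\\[2pt] \ln\frac97-\frac{\ln16}{65}&t\in[\frac14,\frac13],\\[2pt] \ln\frac43-\frac{\ln9}{28}&t\in[\frac13,\frac34].\end{cases}$$
All three values are below $0.20925$, and $\ln3-\frac23<0.43195$. The claim follows.

Under the probability measure $F_x^2\,dp$, the variables $\ln u_j$ are independent. Their means are at most $0.6412$, and their second moments are $\mathbb E[u_j\ln^2u_j]\le8$. By Chebyshev's inequality,
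$$\tau_p(M)\le\sup_x\mathbb E\big[F_x^2\,\mathbf 1[F_x^2>M]\big]\le\varepsilon/4\quad\text{for }\ln M=0.6412d+\sqrt{32d/\varepsilon}.$$
Apply Lemma 2 with $D=\lceil4M/\varepsilon^2\rceil$, and note that $0.6412<\ln1.9$. ∎

### A.4 Proof of Theorem 2

By Lemma 2, $\tau_p(D)\le\varepsilon/2$. For $\omega\sim p$, let
$$a_j=|\omega_j|,\qquad\mu_j=\mathbb Ea_j\in(0,1],\qquad v_j=1-\mu_j^2=\operatorname{Var}a_j.$$

*Step 1: the magnitudes vary little within each itemset.* Let $V\in\mathcal S$. By (3) and Fatou's lemma, $\mathbb E((a^V)^2-D)_+\le1/2$. Since $\mathbb E(a^V)^2=1$,
$$\tfrac12\le\mathbb E\min\{(a^V)^2,D\}\le\sqrt D\,\mathbb Ea^V=\sqrt D\,\mu^V.$$
Using $1+v_j\le\mu_j^{-2}$, we obtain
$$\prod_{j\in V}(1+v_j)\le4D.\tag{5}$$

*Step 2: truncating the magnitudes.* For every $V\subseteq[d]$, the expansion $a^V=\sum_{T\subseteq V}(a-\mu)^T\mu^{V\setminus T}$ has orthogonal terms. Let $\psi_V(a)$ be the sum of the terms with $|T|\le L$. Then
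$$w_V:=\mathbb E\psi_V^2=\mathbb E[\psi_V\,a^V]=\sum_{T\subseteq V,\ |T|\le L}v^T(1-v)^{V\setminus T}=\Pr[N_V\le L],$$
where $N_V$ is a sum of independent Bernoulli variables with means $v_j$, $j\in V$. Thus $w_V\le1$ for all $V\subseteq[d]$. For $V\in\mathcal S$, (5) also gives
$$1-w_V\le2^{-L-1}\,\mathbb E2^{N_V}\le2^{1-L}D\le\varepsilon/16.\tag{6}$$

*Step 3: an operator that removes the magnitudes.* Let $\sigma$ be independent of $a$. For a square-integrable function $H(a,\sigma)=\sum_{V\subseteq[d]}H_V(a)\sigma^V$, define
$$(\Psi H)(\sigma)=\sum_{V\subseteq[d]}\mathbb E_a[\psi_V(a)H_V(a)]\,\sigma^V.$$
By Cauchy–Schwarz, Parseval's identity, and $w_V\le1$,
$$\|\Psi H\|_{L^2}\le\|H\|_{L^2}.\tag{7}$$

We can also write
$$\Psi H=\sum_{|T|\le L}A_T\,\mathbb E_a[(a-\mu)^TH(a,\cdot)],$$
where $A_T$ multiplies $\sigma^V$ by $\mathbf 1[T\subseteq V]\mu^{V\setminus T}$. Let $f^{(j)}$ denote $f$ with its $j$-th argument negated. Then $A_T$ is the composition of the maps
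$$f\mapsto\tfrac12(f-f^{(j)})\quad(j\in T),\qquad f\mapsto\tfrac{1+\mu_j}2f+\tfrac{1-\mu_j}2f^{(j)}\quad(j\notin T).$$
None of these increases the supremum norm, and $\mathbb E|(a-\mu)^T|\le1$. Hence
$$\|\Psi H\|_{L^\infty}\le\binom d{\le L}\|H\|_{L^\infty}.\tag{8}$$

*Step 4: transferring the tail bound.* Fix $x$ and put $G(a,\sigma)=F_x(a\circ\sigma)$. The vector $a\circ\sigma$ has the same distribution as $\omega\circ\sigma$, and $F_x(\omega\circ\sigma)=F_{\sigma\circ x}(\omega)$. So $\mathbb E(G^2-D)_+\le\varepsilon/2$, whether or not $p$ is symmetric.

Let $B$ be $G$ clipped to $[-\sqrt D,\sqrt D]$. Then $(G-B)^2\le(G^2-D)_+$. Moreover, $\Psi G=\sum_{V\in\mathcal S}w_V\phi_V(x)\sigma^V$. By (6) and (7), the function $R=F_x(\sigma)-\Psi B$ satisfies
$$\|R\|_{L^2}\le\varepsilon/16+\sqrt{\varepsilon/2}\le\tfrac98\sqrt{\varepsilon/2}.$$

Put $M=4D\binom d{\le L}^2$. By (8),
$$F_x(\sigma)^2\le4(\Psi B)^2+\tfrac43R^2\le M+\tfrac43R^2.$$
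Hence $\tau_{p^*}(M)\le\frac{27}{32}\varepsilon$. By Lemma 2, $\lceil16M/\varepsilon^2\rceil$ Rademacher features have error at most $\frac{27}{16}\varepsilon+\frac14\varepsilon\le2\varepsilon$. ∎

### A.5 The Separations

**Existence of the codes.** A $\beta$-biased linear code of length $m$ and dimension $n\ge1$ exists whenever $4n/m\le\beta^2<1$. Choose a uniformly random generator matrix. By Hoeffding's inequality, each nonzero message violates the bias bound with probability at most $2e^{-2n}$, and $2^{n+1}e^{-2n}<1$. Since $\beta<1$, the resulting encoding is injective and the all-ones word is not a codeword.

For such a code and independent standard Gaussians $\xi_j$, put
$$G_c=m^{-1/2}\sum_j(-1)^{c_j}\xi_j.$$
These variables are jointly Gaussian with variance 1, and $|\mathbb EG_cG_{c'}|\le\beta$ for $c\ne c'$.

Both separations use the following criterion.

**Lemma 3.** *Let $C$ be a linear code, and let $p$ be the distribution of $a\circ\sigma$, where $g(c)=a^{V_c}$ satisfies $\mathbb Eg(c)^2=1$ for all $c\in C$. Suppose that $g=u+r$, with $(a,u,r)$ independent of $\sigma$, and that*
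$$\mathbb Er(c)^2\le\varepsilon/8,\qquad\mathbb Eu(c)^4\le\Lambda,\qquad\big|\mathbb E[u(c_1)u(c_2)u(c_3)u(c_4)]\big|\le\Lambda/|C|$$
*for all $c$ and all distinct $c_1,\dots,c_4$. Then $p$ is valid for $\mathcal S_C$, and $D_1(p,\varepsilon)\le\lceil512\Lambda/\varepsilon^3\rceil$.*

*Proof.* Validity follows from the orthonormality of the $\sigma^V$. Write $F_x=B+R$, where $B=P_{u\circ\phi(x)}(\sigma)$ and $R=P_{r\circ\phi(x)}(\sigma)$. Then $\mathbb ER^2\le\varepsilon/8$.

The quadruples in (2) are those with $c_1+c_2+c_3+c_4=0$. Each consists of two equal pairs or of four distinct words. The first kind contributes at most $3\Lambda$ to $\mathbb EB^4$. The second kind contributes at most $\Lambda$, by (2) applied to $|\phi(x)|$.

Now $(F_x^2-M)_+\le(2B^2-M)_++2R^2\le B^4/M+2R^2$. For $M=32\Lambda/\varepsilon$, this gives $\tau_p(M)\le3\varepsilon/8$. Apply Lemma 2 with $D=\lceil16M/\varepsilon^2\rceil$. ∎

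**Proof of Theorem 3.** Put
$$Q=d/L,\qquad m=\lfloor d/2\rfloor,\qquad n=\lfloor\tfrac L2\log_2Q\rfloor,\qquad\beta^2=4n/m.$$
Since $m\ge d/3$ and $Q\ge2^{13}$, we have $\beta^2\le6(\log_2Q)/Q\le Q^{-1/2}$. Let $C$ be a $\beta$-biased code of length $m$ and dimension $n$. Then $\beta^{2L}\le1/|C|$ and $|C|\ge\frac12Q^{L/2}$. Lemma 1 gives the Rademacher bound for $\mathcal S_C$.

Define $t>0$ by $e^{t^2/2}=2^{L+3}/\varepsilon$, and let $\eta=t\sqrt{2/m}$. Take
$$\omega_i=\sigma_i\exp(\eta\zeta_i-\eta^2),$$
with independent standard Gaussians $\zeta_i$. These coordinates are i.i.d. with mean 0 and variance 1.

Write $\zeta_{j,b}=(\xi'_j+(-1)^b\xi_j)/\sqrt2$, where all $\xi_j,\xi'_j$ are independent standard Gaussians. With $G'=m^{-1/2}\sum_j\xi'_j$, the weight of a codeword is $g(c)=\Gamma(G')\Gamma(G_c)$, where
$$\Gamma(z)=e^{tz-t^2}=e^{-t^2/2}\sum_{\ell\ge0}\frac{t^\ell}{\ell!}\mathrm{He}_\ell(z)$$
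and $\mathrm{He}_\ell$ are the probabilists' Hermite polynomials. Split this series into $\Gamma_{<}$, the terms with $\ell<L$, and $\Gamma_{\ge}$, the rest. Put $r(c)=\Gamma(G')\Gamma_<(G_c)$ and $u(c)=\Gamma(G')\Gamma_\ge(G_c)$. Then
$$\mathbb Er(c)^2=e^{-t^2}\sum_{\ell<L}\frac{t^{2\ell}}{\ell!}\le2^Le^{-t^2/2}=\varepsilon/8.$$

For any four codewords, let $\rho_{ik}=\mathbb EG_{c_i}G_{c_k}$. We have
$$\mathbb E\prod_{i=1}^4e^{s_iG_{c_i}-s_i^2/2}=\exp\Big(\sum_{i<k}\rho_{ik}s_is_k\Big).$$
Expand the right side as a power series, keep the terms of degree at least $L$ in every $s_i$, and set every $s_i=t$. The result is $e^{2t^2}\,\mathbb E\prod_i\Gamma_\ge(G_{c_i})$. Each retained term has at least $2L$ factors $\rho_{ik}$, so
$$\Big|\mathbb E\prod_i\Gamma_\ge(G_{c_i})\Big|\le\max_{i<k}|\rho_{ik}|^{2L}\,e^{-2t^2}e^{6t^2}.$$
The maximum of the $|\rho_{ik}|$ is always at most 1, and it is at most $\beta$ for distinct words.

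Finally, $G'$ is independent of the $G_c$, and $\mathbb E\Gamma(G')^4=e^{4t^2}$. Lemma 3 therefore applies with $\Lambda=e^{8t^2}=(2^{L+3}/\varepsilon)^{16}$. It gives $D_1(p,\varepsilon)\le\lceil512\Lambda/\varepsilon^3\rceil\le(2^{L+3}/\varepsilon)^{19}$. ∎

**Proof of Theorem 4.** We have $2m\le d$. The map $C_0\to C$ is injective because $C_0$ does not contain the all-ones word. So $|C|=2^n$, and Lemma 1 gives (b).

(a) Index $C$ by $c\in C_0$, and define $G_c$ from $C_0$. Since $G_c^2=m_0^{-1}\sum_{j,k}(-1)^{c_j+c_k}\xi_j\xi_k$, Algorithm 1 gives
$$g(c)=\gamma e^{-t^2G_c^2/2}=\gamma\,\mathbb E_\alpha e^{\mathrm i\alpha G_c},\qquad\alpha\sim\mathcal N(0,t^2).$$
Here $\mathbb Eg(c)^2=\gamma^2/\sqrt{1+2t^2}=1$ and $\gamma^2\le2t$. Let $r(c)$ be the part of this integral over $|\alpha|<\sqrt n$, and let $u(c)$ be the rest. Both are real by symmetry.

The density of $\alpha$ is at most $1/(t\sqrt{2\pi})$. With an independent copy $\alpha'$,
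$$\mathbb Er(c)^2=\gamma^2\,\mathbb E\Big[e^{-(\alpha+\alpha')^2/2}\,\mathbf 1\big[|\alpha|,|\alpha'|<\sqrt n\big]\Big]\le2t\cdot\frac{\sqrt n}t\cdot\frac1t=\frac\varepsilon8.$$
The corresponding integral for $u$ also has a nonnegative integrand, so $\mathbb Eu(c)^2\le\mathbb Eg(c)^2=1$. Since $|u(c)|\le\gamma$, we get $\mathbb Eu(c)^4\le2t$.

For four distinct words, the covariance matrix $\Sigma$ of the $G_{c_i}$ has off-diagonal entries of size at most $1/6$. Hence $\Sigma\succeq I/2$ and
$$0\le\mathbb E_\xi\, e^{\mathrm i\sum_k\alpha_kG_{c_k}}\le e^{-\sum_k\alpha_k^2/4}.$$
Using $\int_{|\alpha|\ge\sqrt n}e^{-\alpha^2/4}d\alpha\le2\sqrt\pi\,e^{-n/4}$, we obtain
$$0\le\mathbb E\prod_{k=1}^4u(c_k)\le\gamma^4\Big(\frac{\sqrt2\,e^{-n/4}}t\Big)^4\le\frac{16e^{-n}}{t^2}\le2^{-n}.$$
Lemma 3 applies with $\Lambda=2t$. It gives $D_1(p,\varepsilon)=O(\sqrt n/\varepsilon^4)=O(d^{1/4}/\varepsilon^4)$.

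(c) Put $D=D_1(p',1/4)$. Part (b), Theorem 2, and $\binom d{\le L}\le(d+1)^L$ give
$$2^{n-1}\le1024D\,(d+1)^{2\lceil\log_2(128D)\rceil}.$$
For large $d$, taking logarithms yields $\log D=\Omega(\sqrt d/\log d)$. ∎
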